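# The asymptotic variance of Continuous-Time Predictor-Based Subspace Identification: a Paley–Wiener criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when the Laguerre-projection Continuous-Time Predictor-Based Subspace Identification (CT-PBSID) method has a finite asymptotic variance, and computes it. The data are stationary and Gaussian, the order is known, and the projections are exact. The past window grows logarithmically with the record length $T$, fast enough for truncation to be negligible. For an excitation spectrum that is bounded and almost everywhere nonsingular, the method with its usual feedthrough estimate converges at rate $T^{-1/2}$ if and only if two conditions hold: the excitation satisfies the Paley–Wiener condition, and the controller vanishes at the Laguerre parameter. The same excitation criterion holds for discrete-time PBSID with a delay in the loop. For a single band-limited input in open loop, unweighted CT-PBSID with equal windows has a sharp window threshold. Below it the estimates are consistent, and above it all identified predictor poles escape to infinity. For strictly proper plants, a modified method attains the rate $T^{-1/2}$ with both kinds of excitation and any stabilizing rational controller.

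## I. INTRODUCTION

An identified model can be used in robust design only if its uncertainty is known. For subspace methods, this uncertainty is usually described by the asymptotic variance of poles and transfer functions, which do not depend on the state basis. For Discrete-Time (DT) PBSID [5], variance expressions were obtained in [6], [7]; see also the survey [8].

CT-PBSID [3] applies the same steps to Laguerre projections of time-shifted signals. The shifts correlate the projected innovations, and the uncertainty of the method has been assessed by bootstrap [4]. Barbiero and Lovera [1] name this correlation as the obstacle to an analytical variance, and study the Hermite-domain method of [2] instead.

There is a second obstacle. Growing-window analyses such as [5] require the spectrum of the data to be bounded away from zero. No Continuous-Time (CT) input of finite power has this property, before or after the Laguerre transformation. Chiuso and Picci [9] showed that poor excitation can make subspace methods ill-conditioned. However, a necessary and sufficient condition for PBSID to have a finite asymptotic variance does not seem to be known, even in discrete time.

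In this paper, both obstacles are addressed under the assumptions of Section II: stationary Gaussian data, known order, exact projections and a logarithmic past window. The correlation turns out to add only one explicit term to the white-noise variance formula. The excitation is the real restriction. Among bounded, almost everywhere nonsingular spectra $\Phi_r$, and for a controller that vanishes at the Laguerre parameter, the variance is finite exactly when
$$\int_{-\infty}^{\infty}\frac{\log\det\Phi_r(\omega)}{1+\omega^2}\,d\omega>-\infty. \tag{PW}$$
For example, the spectrum $e^{-|\omega|^\alpha}$ is admissible if and only if $\alpha<1$. The criterion holds for every minimal system, and no fixed future window or weighting changes it.

Sections II and III give the setting and the algorithm. The variance is derived in Section IV, and the criterion is proved in Section V. Band-limited inputs are treated in Section VI and the modified method in Section VII. Conclusions are drawn in Section VIII.

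## II. Problem statement

Consider the system of known order $n$, with $n_u$ inputs and $n_y$ outputs,
$$\begin{aligned}dx_c&=A_cx_c\,dt+B_cu\,dt+K_c\,de_c,\\ y\,dt&=C_cx_c\,dt+D_cu\,dt+de_c,\qquad u=F(s)y+r,\end{aligned}\tag{1}$$
where $e_c$ is a Wiener process with covariance $\Lambda_c>0$. Let $G_c(s)=D_c+C_c(sI-A_c)^{-1}B_c$ and $H_c(s)=I+C_c(sI-A_c)^{-1}K_c$. The following is assumed throughout.

- $(A_c,C_c)$ is observable and $(A_c,[B_c\ K_c])$ is controllable. The matrix $A_c-K_cC_c$ is Hurwitz; its eigenvalues are the *predictor poles*.
- The unknown controller $F$ is rational and proper, and the loop is well posed and internally stable. Open loop means $F=0$.
- The excitation $r$ is zero-mean, stationary, Gaussian and independent of $e_c$, with bounded spectral density $\Phi_r$. The signal $z=[u^\top\ y^\top]^\top$ is stationary.

Two classes of excitation are considered:

**(E1)** $\Phi_r(\omega)>0$ for almost every $\omega$.

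**(E2)** $\Phi_r$ is uniformly positive definite on $[-\Omega,\Omega]$ and zero elsewhere.

Fix a Laguerre parameter $a>0$ that is neither an eigenvalue of $A_c$ nor a pole of $F$. Put
$$\zeta=\frac{a-s}{a+s},\qquad L_k(s)=\frac{\sqrt{2a}}{a+s}\,\zeta^k,\qquad z_k(t)=\int_0^\infty l_k(\tau)z(t+\tau)\,d\tau,$$
where $l_k$ has Laplace transform $L_k$. The map $z\mapsto z_k$ has frequency response $L_0(-i\omega)\zeta^{-k}$, which defines $z_k$ also for $k<0$. Thus $\zeta$ is the backward shift in $k$.

For fixed $t$, the sequence $z_k(t)$ is stationary. Its spectral density $\Phi(\zeta)$ is the CT spectral density of $z$, transported to the unit circle and taken with respect to normalized arc length
$$dm=\kappa\,\frac{d\omega}{2\pi},\qquad \kappa=\frac{2a}{a^2+\omega^2}=\frac{|1+\zeta|^2}{2a}.$$
Substituting $s=a(1-\zeta)/(1+\zeta)$ in (1) gives the minimal model
$$x_{k+1}=Ax_k+Bu_k+Ke_k,\qquad y_k=Cx_k+Du_k+e_k,\tag{2}$$
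with $A=(aI-A_c)^{-1}(aI+A_c)$, $C=C_c$, $D=G_c(a)$ and $[B\ K]=2a(aI-A_c)^{-2}[B_c\ \ K_cH_c(a)^{-1}]$. Its transfer functions are $G(\zeta)=G_c(s)$ and $H(\zeta)=H_c(s)H_c(a)^{-1}$. The innovation $e_k$ is $H_c(a)$ times the projection of $de_c$. It is white in $k$, with covariance denoted by $\Lambda$.

Let $\bar A=A-KC$ and $\bar B=[B-KD\ \ K]$. The eigenvalues of $\bar A$ are $(a+\lambda)/(a-\lambda)$, with $\lambda$ a predictor pole, so its spectral radius $\rho$ is less than one. In predictor form,
$$x=Xz,\quad y=Pz+e,\quad X=\zeta(I-\zeta\bar A)^{-1}\bar B,\quad P=[D\ 0]+CX.$$

A filter $Q=\sum_jQ_j\zeta^j$ is identified with the signal $Qz$. Write
$$\langle Q,Q'\rangle=\mathbb E[(Qz)_k(Q'z)_k^*]=\int Q\Phi Q'^*dm,\qquad \|Q\|_\Phi^2=\operatorname{tr}\langle Q,Q\rangle.$$
The transfer function $\mathcal T_e$ from $e$ to $z$ is analytic on the closed disc. Hence $e_k$ is orthogonal to $z_{k-1},z_{k-2},\dots$, and
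$$\langle e,u\rangle=\Lambda\,[(I-F(a)D)^{-1}F(a)]^\top.\tag{3}$$
Let $\mathcal P$ be the space of polynomial filters $Q=[Q_u\ Q_y]$ with $n_y$ rows and $Q_y(0)=0$. Let $\mathcal P_p$ consist of those of degree at most $p$.

The past window $p$ always satisfies
$$p/\log T\to c\in(0,\infty),\qquad 2c\log(1/\rho)>1.\tag{4}$$
Hence $\|\bar A^p\|=O(T^{-1/2-\delta})$ for some fixed $\delta\in(0,1/2)$. The notation $\tilde O(b_T)$ means $O_P(T^\epsilon b_T)$ for every $\epsilon>0$, and $\lesssim$ hides constants.

Put $\Theta=(\bar A,\bar B,C,D)$. An estimate is *$\sqrt T$-consistent* if $\hat\Theta-\Theta=O_P(T^{-1/2})$ in some state basis, which may be random. An *invariant* is a smooth real function $\phi(\Theta)$ with nonzero gradient that is unchanged by changes of basis. An example is the real part of a simple pole. The problem is to find the limit law of the estimated invariants.

## III. Continuous-Time Predictor-Based Subspace Identification

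The projections are taken to be exact, and all shifts $t\in[0,T]$ are used. All regressions are based on
$$\langle\alpha,\beta\rangle_T=\frac1{T|\mathbb K|}\sum_{k\in\mathbb K}\int_0^T\alpha_k(t)\beta_k(t)^\top dt,$$
where $\mathbb K$ is a set of $O(p)$ consecutive indices. The corresponding norm is $\|\cdot\|_T$.

*Step 1.* Regress $y_k$ on $\mathcal Z_k=(u_k,z_{k-1},\dots,z_{k-p})$. This gives $\hat P\in\mathcal P_p$.

*Step 2.* Stack the signals $\sum_{j\ge1}\hat P_{i+j}z_{k-j}$, $i=0,\dots,f-1$, into $(\mathcal Hz)_k$. Let $U$ contain the $n$ leading eigenvectors of $\langle W\mathcal H,W\mathcal H\rangle_T$, and set $\hat x=U^\top W\mathcal Hz$. Either $f=p$ and $W=I$, or $f\ge n$ is fixed and $W$ is any fixed nonsingular matrix.

*Step 3.* Estimate $C$ and $D$ in one of two ways.

- *Variant I*, the usual form [1]–[3], keeps $\hat D=\hat P_u(0)$ and regresses $y-\hat Du$ on $\hat x$.
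- *Variant II* regresses $y$ on $(\hat x,u)$.

*Step 4.* With $\hat e=y-\hat C\hat x-\hat Du$, regress $\hat x_{k+1}$ on $(\hat x_k,u_k,\hat e_k)$, and transform back to continuous time. Equivalently, $\bar A$ and $\bar B$ are estimated by regressing $\hat x_{k+1}$ on $(\hat x_k,z_k)$.

## IV. Asymptotic variance derivation

### A. Uncertainty of the estimates

Let $\Delta\in\mathcal P_p$ be $\hat P$ minus the truncation of $P$ at degree $p$. The probabilistic part of the analysis is contained in the following lemma, which is proved in the Appendix.

**Lemma 1.** Assume (E1) or (E2).

(i) Uniformly over polynomial rows of degree at most $p+n+1$, and for any choice of $\mathbb K$,
$$|\langle Q,Q'\rangle_T-\langle Q,Q'\rangle|\le\tilde O(T^{-1/2})\|Q\|_\Phi\|Q'\|_\Phi.$$
Under (E1), moreover, $\|Q\|_\infty\le T^{o(1)}\|Q\|_\Phi$.

(ii) Let $\Delta^\circ z$ be the orthogonal projection of $e$ on $\mathcal Z$. Then $\|\Delta-\Delta^\circ\|_\Phi=\tilde O(T^{-1/2})$. If $F(a)=0$, then $\Delta^\circ=0$.

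(iii) Let $F(a)=0$, and let $\ell(Q)=\operatorname{tr}\langle Q,\psi\rangle$ with a nonzero deterministic $\psi\in\mathcal P_p$, which may depend on $T$. Put
$$v^2=\int\kappa\operatorname{tr}(\Lambda\psi\Phi\psi^*)\,dm.\tag{5}$$
Then $\sqrt T\,\ell(\Delta)/v\Rightarrow\mathcal N(0,1)$, and $T^{-o(1)}\|\psi\|_\Phi\le v\lesssim\|\psi\|_\Phi$.

Since $|1+\zeta|^2=2a\kappa$, the Cauchy–Schwarz inequality gives
$$|\ell((1+\zeta)Q)|\lesssim v\,\|Q\|_\Phi,\qquad Q\in\mathcal P_{p-1}.\tag{6}$$
Linear maps are extended to complex coefficients when convenient, and (6) remains valid.

From now on, $\|\cdot\|_T$ and $\|\cdot\|_\Phi$ are taken to agree within a factor of two on the polynomials of Lemma 1(i). This event has probability tending to one.

**Lemma 2.** Suppose that $W\mathcal H=VY+Y'$, where:

- $V$ has $n$ columns, in a Hilbert space containing the range of $W\mathcal H$, and has smallest singular value $\sigma>0$;
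- $\langle Y,Y\rangle\ge b^2I$ and $\|Y'\|_\Phi\le\epsilon\sigma$, with $\epsilon\le b/10$.

Then $\|(I-UU^*)V\|\le5\epsilon\sigma/b$. In a suitable basis the estimated state filter is
$$\hat X=Y+(UU^*V)^\dagger Y',\qquad \|(UU^*V)^\dagger\|\le2/\sigma.$$

*Proof.* The range of $U$ minimizes the sample residual among subspaces of dimension $n$. Comparing it with the range of $V$, and changing norms twice, gives $\|(I-UU^*)W\mathcal H\|_\Phi\le4\epsilon\sigma$. Hence $\|(I-UU^*)VY\|_\Phi\le5\epsilon\sigma$, which proves the first bound. The smallest singular value of $U^*V$ is therefore at least $\sigma/2$. Multiply $\hat x$ by $(U^*V)^{-1}$ and use $(U^*V)^{-1}U^*=(UU^*V)^\dagger$. ∎

Let $\Gamma^f$ be the extended observability matrix of $(\bar A,C)$. For fixed $f$, let $S_0,\dots,S_{f-1}$ be the blocks of $(W\Gamma^f)^\dagger W$, and let $S_i=0$ for $i\ge f$. For $f=p$, let $S_i=\mathcal G^{-1}(\bar A^\top)^iC^\top$, where $\mathcal G$ is the observability Gramian.

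In both cases $\sum_iS_iC\bar A^i=I$, and there is a minimal realization $S_i=S_aS_b^iS_c$ with $S_b$ Schur stable. With $S=\sum_iS_i\zeta^{-i}$ and $N(Q)=\sum_jS_b^jS_cQ_j$, define
$$\Xi=\sum_{i\ge0}S_i\sum_{j\ge1}Q_{i+j}\zeta^j=SQ-S_a(I-\zeta^{-1}S_b)^{-1}N(Q).\tag{7}$$

Write $\operatorname{reg}_g(Q)=\langle Q,g\rangle\langle g,g\rangle^{-1}$. The covariance of $(x,z)$ is nonsingular, because $(\bar A,\bar B)$ is controllable and $\Phi>0$ on a set of positive measure. Define the linear map $\mathcal L(Q)=(\delta\bar A,\delta\bar B,\delta C,\delta D)$ by
$$\begin{aligned}&[\delta\bar A\ \ \delta\bar B]=\operatorname{reg}_{(x,z)}\big((\zeta^{-1}I-\bar A)\Xi\big),\\ \text{I: }\ &\delta D=Q_u(0),\qquad \delta C=\operatorname{reg}_x(Q-Q(0)-C\Xi),\\ \text{II: }\ &[\delta C\ \ \delta D]=\operatorname{reg}_{(x,u)}(Q-C\Xi).\end{aligned}\tag{8}$$
This map does not depend on $T$, and it is continuous in the $H^2$ norm.

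**Proposition 1.** Assume (E1) or (E2). Suppose that $\|\Delta\|_\infty=\tilde O(\beta)$, where $T^{-1/2}\le\beta\le T^{-\epsilon}$ for some $\epsilon>0$. Then, in a suitable basis,
$$\hat\Theta-\Theta=\mathcal L(\Delta)+\tilde O(\beta^2+T^{-1/2-\delta}).$$

*Proof.* Write $\mathcal H=\Gamma^fX+\mathcal H_\Delta+\tilde O(T^{-1/2-\delta})$. Here $\mathcal H_\Delta$ is built from $\Delta$ as in Step 2, so its norm is $\tilde O(\beta)$. Apply Lemma 2 with $V=W\Gamma^f$ and $Y=X$. Since $(UU^*V)^\dagger=V^\dagger+\tilde O(\beta)$,
$$\|\hat X-X-\Xi\|_\Phi=\tilde O(\beta^2+T^{-1/2-\delta}),$$
with $\Xi$ evaluated at $Q=\Delta$.

By the normal equations of Step 1, $y$ may be replaced by $\hat Pz$ in Step 3. The errors of the final regressions are then the regression coefficients of
$$(\zeta^{-1}I-\bar A)\hat X-\bar B\qquad\text{and}\qquad \hat P-[D\ 0]-C\hat X,$$
with $\hat D$ in place of $D$ in Variant I. These are polynomial filters of norm $\tilde O(\beta)$. Up to the stated remainder, they equal the arguments of $\operatorname{reg}$ in (8). By Lemma 1(i), replacing sample averages by expectations and $\hat x$ by $x$ costs $\tilde O(\beta^2)$. ∎

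### B. Asymptotic variance expressions

For an invariant $\phi$, put $\ell=\nabla\phi\cdot\mathcal L$. For $Q\in\mathcal P_p$, write $Qz=\mathbf Q\mathcal Z$ and $\ell(Q)=\operatorname{tr}(\mathbf Q\mathbf L^\top)$. Let
$$R=\mathbb E[\mathcal Z_k\mathcal Z_k^\top],\qquad R_+=\frac1{2a}\mathbb E[(\mathcal Z_k+\mathcal Z_{k+1})(\mathcal Z_k+\mathcal Z_{k+1})^\top].$$

**Theorem 1.** Assume (E1) and $F(a)=0$. For both variants, $\hat\Theta-\Theta=\tilde O(T^{-1/2})$ in a suitable basis. For every invariant,
$$\frac{\sqrt T(\hat\phi-\phi)}{v_p}\Rightarrow\mathcal N(0,1),\qquad v_p^2=\operatorname{tr}\big(\Lambda\,\mathbf LR^{-1}R_+R^{-1}\mathbf L^\top\big),\tag{9}$$
and $\liminf v_p>0$. The limit also holds when $v_p$ is computed from the estimated matrices and sample averages.

*Proof.* By Lemma 1, Proposition 1 applies with $\beta=T^{-1/2}$. Thus $\hat\phi-\phi=\ell(\Delta)+\tilde O(T^{-1/2-\delta})$. The representer of $\ell$ on $\mathcal P_p$ has coefficient matrix $\mathbf LR^{-1}$, so (5) equals $v_p^2$. By Lemma 1(iii), (9) follows once $\liminf v_p>0$ is shown.

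Let $Q$ be the first-order change of $P$ caused by a change $\delta\Theta$. Then $\Xi=EX+\delta X$, with $E=\sum_iS_i\,\delta(C\bar A^i)$. Substitution in (8) gives
$$\mathcal L(Q)=\delta\Theta+(E\bar A-\bar AE,\ E\bar B,\ -CE,\ 0).$$
The last term is an infinitesimal change of basis, so $\ell(Q)=\nabla\phi\cdot\delta\Theta$ and $\ell\neq0$. The space $(1+\zeta)\mathcal P$ is dense in $\mathcal P$ for the $H^2$ norm. Hence $\ell$ does not vanish on it, and (6) bounds $v_p$ from below.

Finally, $v_p$ does not depend on the basis. Each of its factors has norm at most $T^{o(1)}$ and is estimated with error $\tilde O(T^{-1/2})$. The ratio of the estimated to the true $v_p$ therefore tends to one. ∎

*Remark 1.* The white-noise calculation of [1], [7] corresponds to $R^{-1}$ in place of $R^{-1}R_+R^{-1}$. Apart from normalization, the repeated shifts add only the lag-one covariance of the regressors.

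## V. Existence of the asymptotic variance

### A. The criterion

**Theorem 2.** Assume (E1).

(a) If $F(a)=0$ and (PW) holds, both variants are $\sqrt T$-consistent, and $v_p$ has a finite limit for every invariant.

(b) If $F(a)=0$ and (PW) fails, then for each variant $v_p\to\infty$ for some invariant. In Variant I, this invariant can be taken to be an entry of $G_c(a)$. In Variant II and open loop, it can be taken to be the real or imaginary part of an entry of $G_c(i\omega)$, for all but finitely many $\omega$.

(c) If $F(a)\ne0$, Variant I is inconsistent.

In particular, Variant I is $\sqrt T$-consistent if and only if $F(a)=0$ and (PW) holds.

The proof uses the Wiener–Masani theorem [12] for a bounded spectral density $\Phi$. If $\int\log\det\Phi\,dm>-\infty$, then $\Phi=\Phi_+\Phi_+^*$, with $\Phi_+$ bounded, outer and invertible in the open disc. Otherwise, the covariance of the one-step prediction error is singular.

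Here $\det\Phi$ equals $\det\Phi_r$ times the squared modulus of a nonzero rational function. The first case is therefore exactly (PW).

*Proof of (a).* Since $\|Q\|_\Phi=\|Q\Phi_+\|_{H^2}$, Cauchy's estimate gives $\|Q_j\|\le C_\varrho\varrho^{-j}\|Q\|_\Phi$ for every $\varrho<1$. Hence $N(Q)$ and $Q(0)$ are bounded in the $\Phi$-norm. By (7) and (8), so is $\mathcal L$.

The representers on $\mathcal P_p$ of a bounded functional are orthogonal projections of a single element, and they converge to it. Now apply (5), Lemma 1(iii) and Proposition 1.

*Proof of (b).* The first claim is that, for every $|\zeta_0|<1$, evaluation at $\zeta_0$ is unbounded on $\mathcal P$ in the $\Phi$-norm.

Singularity of the prediction error gives polynomial rows with $Q(0)=q\ne0$ and $\|Q\|_\Phi\to0$. An automorphism of the disc changes $dm$ by a factor bounded above and below, and polynomials are dense in the disc algebra. The same conclusion thus holds at $\zeta_0$. By (3), $\langle Q,e\rangle=Q_y(0)\Lambda$. So $Q_y(0)\to0$ along such a sequence, and this constant can be subtracted. The claim follows.

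For Variant I, $\delta D=Q_u(0)$ is unbounded, and it is unchanged when $Q$ is multiplied by $1+\zeta$. Then (6) gives $v_p\to\infty$ for an entry of $D=G_c(a)$.

For Variant II, take a left eigenvector $w^\top S_b=\zeta_1w^\top$. Then $w^\top N(Q)=w^\top S_cQ(\zeta_1)$, and $w^\top S_c\ne0$ by minimality. So $N$ is unbounded, and
$$\mathcal N=\{\lim N(Q^{(j)}):\ Q^{(j)}\in\mathcal P,\ \|Q^{(j)}\|_\Phi\to0\}$$
is a nonzero finite-dimensional space. It is invariant under left multiplication by $S_b$, because $N(\zeta Q)=S_bN(Q)$. Hence it contains some $N_0\ne0$ with $S_bN_0=\zeta_0N_0$ and $|\zeta_0|<1$.

Multiply the corresponding sequence by $(1+\zeta)/(1+\zeta_0)$. This produces a sequence $Q^{(j)}\in(1+\zeta)\mathcal P$ such that $\|Q^{(j)}/(1+\zeta)\|_\Phi\to0$ and, by (7),
$$\Xi\to-\frac{\zeta}{\zeta-\zeta_0}M\quad\text{in the $\Phi$-norm},\qquad M=S_aN_0.\tag{10}$$
Here $M\neq0$ by minimality. By (6), $v_p\to\infty$ for any invariant such that $\ell(Q^{(j)})$ has a nonzero limit.

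Let $\Pi$ be the orthogonal projection on the span of $(x,z)$, and put $\Gamma(\zeta)=C(I-\zeta\bar A)^{-1}$. Since $Q-C\Xi$ is orthogonal to $e$, its projections on $(x,u)$ and on $(x,z)$ coincide. Using $C+\zeta\Gamma\bar A=\Gamma$, the change of $P$ caused by $\mathcal L(Q)$ is
$$\delta P=\Pi Q+\Gamma\,[\zeta\,\Pi(\zeta^{-1}\Xi)-\Pi\Xi].\tag{11}$$
Put $\Psi=\Pi((\zeta-\zeta_0)^{-1}I)$, a stable rational filter. Since $\Pi I=I$, along the sequence
$$\delta P\to\Gamma(\zeta)M\,[I-(\zeta-\zeta_0)\Psi(\zeta)].$$
By observability, $\Gamma M\not\equiv0$, and the bracket is invertible near $\zeta_0$. The limit is therefore a nonzero rational function, and its entries supply the required invariant.

In open loop, repeat the construction with filters that act on $u$ alone, using $\Phi_r$ in place of $\Phi$. Then $M=[M_u\ 0]$. With $\Psi_u$ denoting the first $n_u$ rows of $\Psi$,
$$\delta G=H\,\delta P\begin{bmatrix}I\\G\end{bmatrix}\to H\Gamma M_u\Big(I-(\zeta-\zeta_0)\Psi_u\begin{bmatrix}I\\G\end{bmatrix}\Big).$$
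This is a nonzero rational function for the same reason.

*Proof of (c).* Let $\Sigma_p$ be the covariance of the residual of $u_k$ on $z_{k-1},\dots,z_{k-p}$. Since $e_k$ is orthogonal to these variables, $\Delta_u^\circ(0)=\langle e,u\rangle\Sigma_p^{-1}$. By Lemma 1,
$$\hat G_c(a)-G_c(a)=\langle e,u\rangle\Sigma_p^{-1}+o_P(1).$$
The leading term stays away from zero, by (3) and $\Sigma_p\le\langle u,u\rangle$. ∎

*Remark 2.* Part (c) reflects the classical need for a delay in the loop. In the Laguerre domain, a delay is a zero at $s=a$, which a strictly proper controller need not have.

### B. Poles and an explicit variance

The divergence also affects the poles, on which the bounds of [1] are based.

**Proposition 2.** Assume (E1), $F=0$, $n_u=1$, and that (PW) fails. Fix an observable pair $(\bar A,C)$ with $\bar A$ Schur stable. For almost every $(K,B)$ such that $A=\bar A+KC$ is Schur stable, every pole estimate of Variant II satisfies $\sqrt T|\hat\lambda-\lambda|\to\infty$ in probability.

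*Proof.* Use the sequence (10) acting on $u$ alone. Neither $\zeta_0$ nor the vector $M_u$ depends on $(K,B)$. The signal $\chi=(\zeta-\zeta_0)^{-1}u$ lies in the closed span of $u_k,u_{k-1},\dots$, because $M_u\chi=-\lim\zeta^{-1}\Xi$. It is not a multiple of $u_k$. Hence the bounded sequence of partial covariances $c_j=\operatorname{Cov}(\chi_k,u_{k-j}\mid u_k)$, $j\ge1$, is not zero. Put $\varphi(\lambda)=\sum_{j\ge1}c_j\lambda^{j-1}$.

Since $\Xi$ acts on $u$ alone, $\delta K=0$. By (8) and (10),
$$\delta A=\delta\bar A+K\delta C\to-(I-\zeta_0A)M_u\,\alpha,\qquad \alpha=(\varphi(A)B)^\top\Sigma^{-1},$$
where $\Sigma=\operatorname{Cov}(x_k\mid u_k)$. For a simple eigenvalue $\lambda$ with eigenvectors $w_L^\top w_R=1$, it follows that
$$\delta\lambda\to-(1-\zeta_0\lambda)(w_L^\top M_u)(\alpha w_R).\tag{12}$$

Each of the following holds for almost every $K$, because it fails only on countably many proper algebraic sets.

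- The eigenvalues of $A$ are simple and avoid the zeros of $\varphi$. This follows from pole placement.
- $(A,K)$ is controllable. This is equivalent to controllability of $(\bar A,K)$, which holds for some $K$ because $\bar A$ is similar to $\bar A^\top$.
- $(A,M_u)$ is controllable. Indeed, Heymann's lemma reduces the question to one output. Output injection then keeps the nonzero numerator of the transfer function from $M_u$ fixed and assigns its denominator freely, so the two can be made coprime.

For such $K$, $w_L^\top M_u\ne0$. Also $\Sigma=\Sigma_e+O(\|B\|^2)$, with $\Sigma_e>0$. So $\alpha w_R$ is rational in $B$, with nonzero linear term $B^\top\varphi(A)^\top\Sigma_e^{-1}w_R$. Thus (12) is nonzero for almost every $B$. Apply (6) and (9) to the real or imaginary part of $\lambda$. ∎

The next result shows the Paley–Wiener integral inside the variance itself.

**Proposition 3.** Let $n_u=n_y=1$, $F=0$, $f=p$, $W=I$, and assume (PW). Let $\mu=a$ in Variant I, and let $-\mu$ be any predictor pole in Variant II. Then $\sqrt T(\hat G_c(\mu)-G_c(\mu))$ converges in law to a centered Gaussian variable $Z$ with
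$$\mathbb E|Z|^2=\Big(\frac1{2\operatorname{Re}\mu}+\frac1{2a}\Big)\exp\left(\frac1\pi\int_{-\infty}^\infty\frac{\operatorname{Re}\mu}{|i\omega-\mu|^2}\log\frac{\Lambda_c|H_c(i\omega)|^2}{\Phi_r(\omega)}\,d\omega\right).\tag{13}$$

*Proof.* Put $\zeta_0=(a-\mu)/(a+\mu)$. The first step is to show that $\delta P(\zeta_0)=Q(\zeta_0)$. In Variant I this is immediate.

In Variant II, choose the basis with $\mathcal G=I$, so that $(S_a,S_b,S_c)=(I,\bar A^\top,C^\top)$. For analytic $Y$, put $\operatorname{ev}Y=\sum_j(\bar A^\top)^jY_j$. Then
$$N(Q)=\operatorname{ev}(C^\top Q),\qquad N(\Gamma Y)=\operatorname{ev}Y,\qquad \operatorname{ev}(\zeta Y)=\operatorname{ev}(\bar A^\top Y).$$
By (11) and (7),
$$N(\delta P)=\operatorname{ev}\Pi\big[C^\top Q-(I-\zeta^{-1}\bar A^\top)\Xi\big]=\operatorname{ev}\Pi N(Q)=N(Q).$$
Multiply on the left by $w^\top$, where $\bar Aw=\zeta_0w$. Since $Cw\ne0$, the claim follows.

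Consequently $\delta G(\zeta_0)=[H(Q_u+Q_yG)](\zeta_0)$. Let $\Phi_{r+}$ be the outer factor of $\Phi_r$. The map
$$Q\mapsto(h_1,h_2)=\big((Q_u+Q_yG)\Phi_{r+},\ \Lambda^{1/2}Q_yH\big)$$
is an isometry from $(\mathcal P,\|\cdot\|_\Phi)$ onto a dense subspace of $H^2\oplus\zeta H^2$. The functional becomes $(H/\Phi_{r+})(\zeta_0)\,h_1(\zeta_0)$, which is represented by a multiple of the Szegő kernel. Adding (5) for its real and imaginary parts gives
$$\mathbb E|Z|^2=\Lambda\Big|\frac{H(\zeta_0)}{\Phi_{r+}(\zeta_0)}\Big|^2\int\frac{\kappa\,dm}{|1-\bar\zeta_0\zeta|^2}.$$
The integral equals $(1+\operatorname{Re}\zeta_0)/(a(1-|\zeta_0|^2))$, which is the first factor of (13). Poisson's formula for the outer function $H/\Phi_{r+}$ gives the second. ∎

*Remark 3.* Kernel formulas for high-order prediction-error estimates appear in [10], and interpolation at mirrored poles is familiar from $H_2$ approximation [11]. The proof shows that, at these points, PBSID gains nothing over its high-order first step. For real $\mu$, multiplying $\Phi_r$ by $\epsilon$ outside $[-\Omega,\Omega]$ multiplies (13) by $\epsilon^{-(2/\pi)\arctan(\mu/\Omega)}$.

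**Corollary 1.** Consider DT PBSID on $T$ stationary Gaussian samples from (2), under the DT counterparts of the assumptions of Section II and (E1), with a strictly causal controller. For both variants, (9) holds with $R_+=R$. The estimates are $\sqrt T$-consistent if and only if $\int\log\det\Phi_r\,dm>-\infty$.

*Proof.* The averaging scheme enters Theorems 1 and 2 only through Lemma 1. That lemma holds in discrete time with $\kappa=1$, as noted in the Appendix, and (6) remains valid. ∎

## VI. Band-limited excitation

Under (E1), failure of (PW) costs only a factor $T^{o(1)}$, by Theorem 1. A spectral gap can cost consistency. Put
$$\gamma=\frac{a+\sqrt{a^2+\Omega^2}}{\Omega}.$$

**Theorem 3.** Assume (E2), $F=0$, $n_u=1$, $f=p$ and $W=I$.

(a) If $2c\log\gamma<1$, both variants are consistent.

(b) If $2c\log\gamma>1$, all $n$ identified CT predictor poles tend to infinity in probability. In Variant II, so do all identified plant poles.

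If $\rho\gamma\ge1$, every window satisfying (4) falls under (b).

*Proof.* Let $\mathbb B$ be the arc that corresponds to $[-\Omega,\Omega]$. Since $G$, $H$ and $H^{-1}$ are bounded,
$$\|Q\|_\Phi^2\asymp\int_{\mathbb B}|Q_u|^2dm+\int|Q_y|^2dm.$$
Lemma 1(ii) and inequality (A1) of the Appendix give
$$\|\Delta_y\|_\infty=\tilde O(T^{-1/2}),\qquad |\Delta_u(\xi)|\le\tilde O(T^{-1/2})\,\gamma(\xi)^p\quad(|\xi|=1).\tag{14}$$
The continuous function $\gamma(\xi)$ attains its maximum $\gamma$ only at $\xi=-1$. Part (a) follows from Proposition 1 with $\beta=\gamma^pT^{-1/2}$.

For (b), fix a small $d>0$ and let $J=\{\xi:|\xi|=1,\ |1+\xi|\le d\}$. All bounds below hold with probability tending to one. The positive exponents $\epsilon_1,\epsilon_2$ may depend on $d$, but the hidden constants do not.

*Concentration of the error.* By the Chebyshev example in the Appendix, the first entry of $Q_u(-1)$ is a functional of norm $\gtrsim\gamma^p$. Lemma 1(iii) gives $|\hat P_u(-1)|\ge\gamma^pT^{-1/2-\epsilon}$ for every fixed $\epsilon>0$. Put $m_T=\|\hat P_u\|_{H^2}$. Using $\|\hat P_u\|_\infty^2\le(p+1)m_T^2$ and (14),
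$$m_T\ge T^{\epsilon_1},\qquad \sup_{\xi\notin J}|\hat P_u(\xi)|\le T^{-\epsilon_1}m_T.\tag{15}$$

*The dominant part of Step 2.* Identify the stack $\mathcal H$ isometrically with its generating function in $\xi$, as an element of $L^2(dm)$:
$$\mathcal H(\xi,\zeta)=\zeta\,\frac{\hat P(\zeta)-\hat P(\xi)}{\zeta-\xi}.$$
The part acting on $y$ has norm $\tilde O(1)$. For the part acting on $u$, only $\zeta\in\mathbb B$ matters.

For $\xi\notin J$, Bernstein's inequality bounds the quotient by the smaller of $p\|\hat P_u\|_\infty$ and $2\sup_{J^c}|\hat P_u|/|\zeta-\xi|$. Its squared integral over $\xi\notin J$ is thus $\lesssim p\|\hat P_u\|_\infty\sup_{J^c}|\hat P_u|$. For $\xi\in J$, the term containing $\hat P_u(\zeta)$ is bounded by (15). With $\tau=1+\xi$ and $\varsigma=1+\zeta$, it follows that
$$\mathcal Hz=-1_J(\xi)\hat P_u(\xi)\,\frac{\zeta}{\varsigma-\tau}\,u+\big(\text{a term of norm at most }T^{-\epsilon_2}m_T\big).\tag{16}$$

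*The leading subspace.* This step adapts the idea of the flat limit of kernel matrices [14]. Let $d\nu=1_J|\hat P_u|^2dm$. Let $\pi_j(\tau)$ be the monic polynomial of degree $j$ with least $L^2(\nu)$ norm, and call that norm $h_j$. Its coefficients are real by symmetry.

Since $|\tau|\le d$ on $J$, one has $h_{j+1}\le d\,h_j$. The zeros of $\pi_n$ lie in $|\tau|\le d$, since otherwise moving a zero into this disc would reduce the norm.

The measure $\nu$ has mass at least $m_T^2/2$ and density at most $(p+1)m_T^2$. Half of its mass therefore lies at distance $\gtrsim1/p$ from these zeros. Hence $h_n\gtrsim m_Tp^{-n}$, which dominates the remainder in (16).

Now use the identity
$$\frac1{\varsigma-\tau}=\sum_{j=1}^n\tau^{j-1}q_j(\varsigma)+\frac{\pi_n(\tau)}{\pi_n(\varsigma)(\varsigma-\tau)},$$
in which the sum is the expansion of $(\pi_n(\varsigma)-\pi_n(\tau))/((\varsigma-\tau)\pi_n(\varsigma))$. Uniformly on $\mathbb B$, $q_j(\varsigma)=\varsigma^{-j}+O(d)$. Thus $\mathcal H=VY+Y'$, with
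$$V=-1_J\hat P_u(\xi)\,[1\ \ \tau\ \cdots\ \tau^{n-1}],\qquad Y=(\zeta q_j\,u)_{j=1}^n,\qquad \|Y'\|_\Phi\lesssim h_n.$$

To bound $V$ from below, let $q$ be a polynomial of degree less than $n$ with coefficient vector of norm one. Factor it as
$$q=\alpha\prod_{|\tau_i|\le1/2}(\tau-\tau_i)\prod_{|\tau_i|>1/2}(1-\tau/\tau_i).$$
Then $|\alpha|\gtrsim1$, and the second product is bounded below on $J$. The first product is monic of degree less than $n$. So $\|q\|_{L^2(\nu)}\gtrsim h_n/d$, and the smallest singular value of $V$ is $\gtrsim h_n/d$.

The signals $\chi^{(j)}=\zeta(1+\zeta)^{-j}u$, $j=1,\dots,n$, have a nonsingular joint covariance with $z$. Lemma 2 therefore applies with $\epsilon=O(d)$. In a suitable basis, $\hat X$ is within $O(d)$ of $\chi=(\chi^{(j)})_j$ in the $\Phi$-norm.

*The poles.* These signals satisfy exactly
$$\chi^{(j)}_{k+1}=u_k-\chi^{(1)}_k-\dots-\chi^{(j)}_k.$$
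By Lemma 1(i), the estimate of $\bar A$ is within $O(d)+o_P(1)$ of a fixed triangular matrix with diagonal entries $-1$. In Variant II the same holds for $\hat A$, because $\hat e$ is orthogonal to $(\hat x,u)$ in the sample.

Since $d$ is arbitrary, all eigenvalues $\lambda$ tend to $-1$ in probability. The CT poles $a(\lambda-1)/(\lambda+1)$ therefore diverge. The last assertion of the theorem follows from (4). ∎

*Remark 4.* The case $\rho\gamma\ge1$ is not extreme. Predictor poles at $-2$ and $-4$ and a bandwidth of 8 Hz are close to the test values of [1]. With $a=20$ they give $\rho\gamma\approx1.21$.

## VII. A modified method

For strictly proper plants, both restrictions of Theorem 2 come from the algorithm and can be removed. The method below combines Laguerre autoregression [15], innovation estimation [8], [16], and MOESP [17].

Let $D_c=0$. Then $y\,dt=(P_cz)\,dt+de_c$, where
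$$P_c(s)=C_c(sI-A_c+K_cC_c)^{-1}[B_c\ K_c]=\sum_{j\ge0}M_jL_j(s).$$

*Step 1′.* Stack the causal signals $L_j(s)z=z_{-1-j}$, $0\le j<p$, into $\mathcal Y(t)$. Using an Itô integral in the first factor, compute
$$[\hat M_0\cdots\hat M_{p-1}]=\Big(\int_0^T(y\,dt)\,\mathcal Y^\top\Big)\Big(\int_0^T\mathcal Y\mathcal Y^\top dt\Big)^{-1}.$$

*Step 2′.* Put $\hat y=(2a)^{-1/2}(1+\zeta)\sum_j\hat M_j\zeta^jz$. Apply ordinary MOESP with $n+1$ block rows to the input $z_k$ and the output $\hat y_k$. Transform the result back to continuous time, discard its feedthrough, and read off the matrices of $P_c$.

**Theorem 4.** Assume $D_c=0$ and either (E1) or (E2). For every controller allowed in Section II, these estimates of $(A_c,B_c,K_c,C_c)$ are $\sqrt T$-consistent and asymptotically normal in a suitable basis.

*Proof.* Let $\Delta_M=\sum_{j<p}(\hat M_j-M_j)\zeta^j$. Let $\mathcal B$ stack a $\Phi$-orthonormal basis of the rows of degree less than $p$. The coefficients $M_j$ decay at the rate given by $\rho$, and the regressors are adapted. By Lemma 1(i) with $\mathbb K=\{-1\}$ and the Itô isometry,
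$$\Delta_M=\Big(\frac1T\int_0^Tde_c\,(\mathcal Bz)_{-1}^\top\Big)\mathcal B+\tilde O(T^{-1/2-\delta}),\qquad\|\Delta_M\|_\Phi=\tilde O(T^{-1/2}).$$
Consider a functional bounded in the $\Phi$-norm, with representer $\psi$. By the martingale central limit theorem, its value at $\sqrt T\Delta_M$ is asymptotically normal with variance $\operatorname{tr}(\Lambda_c\langle\psi,\psi\rangle)$. Convergence of the quadratic variation follows from Lemma 1(i).

MOESP is a function of the sample covariance of $(z_{k+i},\hat y_{k+i})_{i=0}^n$. Consider first the exact output $y^\circ=P_cz$. Its minimal Laguerre-domain state and $z_k,\dots,z_{k+n}$ have a nonsingular joint covariance, by controllability and because $\Phi>0$ on a set of positive measure.

After the stacked input is projected out, the stacked output thus has a covariance of rank exactly $n$. Its range is that of the extended observability matrix. The remaining least-squares problems of MOESP have full column rank, by observability. Hence MOESP, in local coordinates, is smooth near the population covariance and returns the true system on the exact data $(z,y^\circ)$.

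Replacing $y^\circ$ by $\hat y$ changes the sample covariance by terms of the form
$$(2a)^{-1/2}\langle\zeta^{-i}(1+\zeta)\Delta_M,\ \zeta^{-j}(z,y^\circ)\rangle$$
and their transposes, plus $o_P(T^{-1/2})$. This follows from Lemma 1(i), after truncating $y^\circ$ at degree $p$. These terms are bounded functionals of $\Delta_M$ in the $\Phi$-norm. The delta method completes the proof. ∎

## VIII. CONCLUSIONS

The asymptotic variance of CT-PBSID has been derived for stationary Gaussian data, exact projections and logarithmic past windows. The correlation caused by time shifts is accounted for by one sandwich formula. For almost everywhere nonsingular excitation and $F(a)=0$, the variance is finite exactly under the Paley–Wiener condition. With a single band-limited input in open loop, a long enough window makes the unweighted method with $f=p$ inconsistent.

The analysis does not cover quadrature errors, regularized first steps, Variant II with $F(a)\ne0$, or the Hermite-domain method. No efficiency claim is made for the modified method.

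## APPENDIX

**Polynomial inequalities.** The first aim is to show that, for rows of degree at most $p+n+1$,
$$\operatorname{ess\,sup}Q\Phi Q^*\le T^{o(1)}\|Q\|_\Phi^2.\tag{A0}$$

Under (E1), the trigonometric Remez inequality is used [13, Theorem 5.1.2]. It states that a real trigonometric polynomial of degree $k$, bounded by one in modulus outside a set of length $b\le\pi/2$, is bounded by $e^{4kb}$ everywhere.

Fix $b$, and choose $\epsilon>0$ so that $\Phi\ge\epsilon I$ outside a set of length $b/2$. Outside another set of length $b/2$, one has $Q\Phi Q^*\le(4\pi/b)\|Q\|_\Phi^2$. Applying the inequality to $QQ^*$ gives
$$\|Q\|_\infty^2\le\frac{4\pi}{b\epsilon}\,e^{4(p+n+1)b}\|Q\|_\Phi^2.$$
Since $b$ is arbitrary and $p=O(\log T)$, this proves the last claim of Lemma 1(i), and also (A0).

Under (E2), write $\xi=e^{i\theta}$ with $|\theta|\le\pi$, and put $\eta=\sin(\theta/2)\sqrt{a^2+\Omega^2}/\Omega$. The arc $\mathbb B$ is $\{|\eta|\le1\}$. For a real polynomial $q$ of degree $k\ge1$, $|q(\xi)|^2$ is an algebraic polynomial of degree $2k$ in $\eta$. The Markov and Chebyshev inequalities give
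$$\sup_{\mathbb B}|q|^2\lesssim k^2\int_{\mathbb B}|q|^2dm,\qquad |q(\xi)|\le\gamma(\xi)^k\sup_{\mathbb B}|q|,\tag{A1}$$
where $\gamma(\xi)=1$ on $\mathbb B$ and $\gamma(\xi)=|\eta|+\sqrt{\eta^2-1}$ elsewhere.

With $T_p$ the Chebyshev polynomial, $i^p\xi^{p/2}T_p(\eta)$ is a real polynomial of degree $p$ in $\xi$. It is bounded by one on $\mathbb B$, and its modulus at $-1$ is at least $\gamma^p/2$.

Let $\mathcal T_r$ be the transfer function from $r$ to $z$. Then $Q\Phi Q^*\asymp1_{\mathbb B}|Q\mathcal T_r|^2+|Q\mathcal T_e|^2$. Both $Q\mathcal T_r$ and $Q\mathcal T_e$ are polynomials of degree $p+O(1)$, divided by a fixed polynomial with no zeros on the circle. Apply (A1) to the first, and $\|q\|_\infty^2\le(k+1)\|q\|_{H^2}^2$ to the second. This gives (A0).

**Proof of Lemma 1(i) and (ii).** Let $\alpha,\beta$ be jointly stationary scalar Gaussian processes with spectral densities $S_\alpha,S_\beta$. Isserlis' formula and Parseval's identity give
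$$\operatorname{Var}\Big(\frac1T\int_0^T\alpha\beta\,dt\Big)\le\frac2T\|S_\alpha\|_2\|S_\beta\|_2,$$
with $L^2$ norms taken with respect to $d\omega/2\pi$.

The process $(Qz)_k(t)$ has spectral density $\kappa Q\Phi Q^*$. If $\|Q\|_\Phi=1$, its $L^2$ norm is at most $T^{o(1)}$, by (A0). Applying the bound to the $O(p^2)$ pairs from an orthonormal basis proves (i).

Let $\mathcal B$ stack an orthonormal basis of the rows allowed in $\mathcal P_p$. Let $b$ be the output of the tail of $P$, so that $\|b\|_T=O_P(T^{-1/2-\delta})$. Then
$$\Delta=\langle e+b,\mathcal B\rangle_T\,\langle\mathcal B,\mathcal B\rangle_T^{-1}\mathcal B.$$
The variance bound also gives $\langle e,\mathcal B\rangle_T=\langle e,\mathcal B\rangle+\tilde O(T^{-1/2})$. Together with (i) and (3), this proves (ii).

**Proof of Lemma 1(iii).** Normalize $\|\psi\|_\Phi=1$ and put $h=\psi z$. The last display gives
$$\ell(\Delta)=\operatorname{tr}\langle e,h\rangle_T+\tilde O(T^{-1/2-\delta}).$$
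The upper bound on $v$ is clear. For the lower bound, $m\{\kappa\le\epsilon\}\lesssim\sqrt\epsilon$. By (A0), some $\epsilon=T^{-o(1)}$ leaves at least half of $\int\operatorname{tr}(\psi\Phi\psi^*)dm$ on $\{\kappa>\epsilon\}$.

Every projected signal satisfies $\frac d{dt}(h_{k+1}+h_k)=a(h_{k+1}-h_k)$. Therefore
$$\frac d{dt}\big[(e_{k+1}+e_k)^\top(h_{k+1}+h_k)\big]=2a\,(e_{k+1}^\top h_{k+1}-e_k^\top h_k).$$
The average over $\mathbb K$ thus differs from $I_T=T^{-1}\int_0^Te_k^\top h_k\,dt$, for one fixed $k\in\mathbb K$, by $O_P(p/T)$.

The cross-spectrum of $h_k$ and $e_k$ is $\kappa\,\psi\mathcal T_e\Lambda$. Since $F(a)=0$ and $\psi_y(0)=0$, the analytic function $\psi\mathcal T_e$ vanishes at $\zeta=0$. Also $\kappa\zeta=2a/(a+s)^2$. The cross-spectrum hence belongs to $H^1$ of the right half-plane, and the cross-covariance vanishes at all nonpositive lags.

It follows that $\mathbb EI_T=0$, and that the cross term in Isserlis' formula is identically zero. The autocovariance of $e_k$ is $\Lambda e^{-a|\tau|}$, with spectrum $\kappa\Lambda$. Parseval's identity then gives
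$$T\operatorname{Var}I_T=v^2+O(1/T).$$

Finally, $I_T=\sum_j\mu_j(g_j^2-1)$ with independent standard Gaussian variables $g_j$. By (A0), the covariance operator of $(e_k,h_k)$ on $[0,T]$ has norm at most $T^{o(1)}$. So $\max_j|\mu_j|\le T^{-1+o(1)}$, whereas $\operatorname{Var}I_T\ge T^{-1-o(1)}$. Lyapunov's theorem proves (iii).

In discrete time, replace the time integrals by sums and put $\kappa=1$. There is no average over $\mathbb K$, and the innovation has zero autocovariance at nonzero lags. The remaining steps are unchanged. ∎
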